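# Every Loss Curve Is Possible: Cumulative-Loss Generalization Bounds Are Optimal for GD and SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ma bounded the weight norms and the generalization error of deep ReLU networks by a functional of the training loss curve, the cumulative loss. We show that for gradient descent (GD) and stochastic gradient descent (SGD) this functional is optimal curve by curve. Prescribe any Lipschitz curve strictly between zero loss and the loss of the zero predictor. It may be flat, increasing or oscillating. We construct a distribution on which training from Gaussian initialization follows this curve, attains their norm inequality with constant one, and attains their generalization bound up to a constant factor. The result holds at every depth and batch size, with step sizes that may be an arbitrarily large negative power of the problem size. The corresponding statement for gradient flow is false.

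## 1 Introduction

The training loss is recorded in every training run, so it is natural to ask what it reveals about generalization. Wang and Ma [1] gave an answer for ReLU networks of depth $D$ with quadratic loss and labels in $[-1,1]$. They defined the cumulative loss

$$\mathsf{CL}(T)=\sum_{t<T}2\eta_t\sqrt{2\mathcal L_n(\Theta(t))}\Big(1-\sqrt{2\mathcal L_n(\Theta(t))}\Big).$$

For bounded outputs, initialization scale $\kappa$ and suitably decaying step sizes, they derived

$$\|\Theta^{(l)}(T)\|^2\le O(\kappa^2)+\mathsf{CL}(T),\qquad \mathcal E_{\rm gen}\lesssim\frac{(O(\kappa^2)+\mathsf{CL}(T))^{D/2}}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}.\tag{1}$$

For SGD, their bound uses the expectation of $\mathsf{CL}$.

The functional looks wasteful. If the loss stays at a positive constant, $\mathsf{CL}$ grows linearly in time, although training appears to have stopped. Gradient flow (GF) must pay for all motion by a decrease of the loss, so for GF this growth can indeed be removed. One would expect the same for GD with very small steps. We prove that no such improvement exists, for a flat curve or any other.

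### 1.1 Main Results

**Main Lower Bound (Informal).** *For every depth and every prescribed loss curve, there is a distribution on which GD and SGD, with constant probability, follow that curve and end with*

$$\|\Theta^{(l)}\|^2=(1+o(1))\,\mathsf{CL}\ \text{ in every layer},\qquad \text{generalization error}\gtrsim\frac{\mathsf{CL}^{D/2}}{\sqrt n}\asymp1.$$

**Range of applicability.** The data are i.i.d., all layers are trained, and the initialization is the Gaussian one of [1]. Outputs stay bounded on the support of the distribution. One distribution serves GD and all batch sizes. Both constant step sizes and the decaying schedules of [1] with exponent $\alpha<1$ are allowed, provided the first step size is small.

**Comparison with gradient flow.** The three theorems of [1] give GF, GD and SGD the same bound. Table 1 shows that the flow and the discrete algorithms behave differently.

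| | Possible curves | Squared norms, flat curve | Generalization error, flat curve |
|---|---|---|---|
| GF | only nonincreasing | always $o(\mathsf{CL})$ | $o(1)$ |
| **GD and SGD** | **all** | **can be $(1+o(1))\mathsf{CL}$** | **can be constant** |

*Table 1: Runs with bounded outputs and $n\asymp\mathsf{CL}^D\to\infty$.*

## 2 Related Work

**Trajectory-based bounds.** The proof of (1) combines homogeneity, which also underlies the balancedness law of [2], with the Rademacher estimate of [3]. Later bounds use gradient statistics or kernels along the trajectory [4, 5], or stability together with homogeneity [6]. They need information or assumptions beyond the loss curve.

**Lower bounds.** Generalization lower bounds for gradient methods are known for specially designed convex losses [7, 8, 9]. They treat the worst case for a given number of steps and do not prescribe the loss curve. Our statement is modeled on the theorem that any nonincreasing convergence curve is possible for GMRES [10].

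**Nonsmooth and programmed dynamics.** On a fixed semialgebraic function, the subgradient method asymptotically inherits the descent property of the flow [11]; see [12] for rates. Gradient methods can simulate computation if one designs the order of the examples [13], or the network and its initialization [14]. We design only the distribution. Several ingredients have precedents. Counters occur in symmetric Hopfield networks [15], chains of frequency-doubling constraints in Nesterov's Chebyshev–Rosenbrock functions [16], and inputs of many magnitudes in [17]. Our counter follows the twisted-ring (Johnson) counter of digital logic.

Apart from [1], the closest work is that of Liu, Yang, Hayou and Li [18], who bound generalization through path length. Proposition 4.1 is an elementary use of that idea.

## 3 Preliminaries

### 3.1 Notations

Asymptotics refer to a training time $\tau\to\infty$. The positive constants $c,C$ may depend on all fixed parameters. We write $\sigma(z)=\max\{z,0\}$.

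### 3.2 Problem Setup

We draw $n$ i.i.d. examples from a distribution $\mu$ with $\|x\|\le1$ and $y\in\{\pm1\}$. The empirical and population means of $\frac12(f(x;\Theta)-y)^2$ are $\mathcal L_n$ and $\mathcal L_\mu$, and $\mathcal E_{\rm gen}=\mathcal L_\mu-\mathcal L_n$.

### 3.3 Models

The bound (1) does not depend on the width. We use $L\ge1$ hidden layers of width one, so $D=L+1$ and

$$f(x;\Theta)=a_L\sigma(a_{L-1}\cdots\sigma(a_1\sigma(w\cdot x))).$$

The layers $\Theta^{(l)}$ are $w\in\mathbb R^d$ and the scalars $a_l$. As in [1], initially $w\sim\mathcal N(0,\kappa^2I/d)$ and $a_l\sim\mathcal N(0,\kappa^2)$, with $\kappa\ne0$ fixed.

### 3.4 Optimization Algorithms

GD uses the full sample. SGD draws independent batches with replacement. Put $\tau_t=\sum_{i<t}\eta_i$ and $\tau=\tau_T$. For fixed $q\ge1000D$ and $C_0$, a schedule is *$q$-regular* if

$$C_0^{-1}\tau^{-q}\le\eta_t\le C_0\min\{\tau^{-1000D},\tau_t^{-q}\}.$$

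Constant steps $\eta_t\asymp\tau^{-q}$ are regular. So is the schedule $\eta_t=\eta/\lceil(t+1)/T_0\rceil^\alpha$ of [1], with $\frac{L+1}{L+2}<\alpha<1$, $\eta\asymp\tau^{-p}$, $p\ge1000D$ and $T_0=\lceil c/\eta\rceil$. Indeed, $\eta_t\asymp\eta(1+\tau_t)^{-\alpha/(1-\alpha)}$, so $q=p+\alpha/(1-\alpha)$ works. For small $c$, this choice meets the step-size conditions of [1].

## 4 Lower Bounds

A *profile* is a Lipschitz function $r:[0,1]\to[c_0,1-c_0]$, where $c_0>0$. A run *follows* $r$ if, for some deterministic $\epsilon_\tau\to0$,

$$\Big|\sqrt{2\mathcal L_n(\Theta(t))}-r(\tau_t/\tau)\Big|\le\epsilon_\tau\quad\text{whenever }\tau_t\ge\epsilon_\tau\tau.$$

With bounded outputs, such a run has $\mathsf{CL}(T)=2\tau\int_0^1r(1-r)+o(\tau)\asymp\tau$.

**Proposition 4.1 (GF).** *Let $\Theta(\cdot)$ be absolutely continuous with $\frac{d}{dt}\mathcal L_n=-\|\frac{d}{dt}\Theta\|^2$ almost everywhere, as Clarke subgradient flows of ReLU networks are [11]. Suppose that $\|\Theta(0)\|=O(1)$ and that the flow follows $r$ on $[0,\tau]$. Then $r$ is nonincreasing, and*

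$$\|\Theta(\tau)\|^2\le\tau\Big(\int_0^1\sqrt{-rr'}\Big)^2+o(\tau).$$

**Theorem 4.2 (GD).** *Fix $L,\kappa,q,C_0$ and a profile $r$. For every large $\tau$ there is a distribution $\mu$ in dimension $d=\lceil\tau^{500D}\rceil$ with the following property. Run GD with any $q$-regular schedule of total time $\tau$ on $n=\lceil\tau^D/(2c_0)\rceil$ examples. With probability at least $2^{-L}-o(1)$:*

1. *$0\le f(x;\Theta(t))\le2$ for all $t\le T$ and all $x$ in the support of $\mu$.*
2. *The run follows $r$.*
3. *$\|\Theta^{(l)}(T)\|^2=(1+o(1))\,\mathsf{CL}(T)$ for every layer.*
4. *With $c_1=c_0^{L+3}/(3D)$,*
$$\mathcal E_{\rm gen}(\Theta(T))\ge c_1\ge c_1\frac{\mathsf{CL}(T)^{D/2}}{\sqrt n}.$$

**Theorem 4.3 (SGD).** *Theorem 4.2 holds for SGD with any batch size, on the same distribution.*

**Corollary 4.4.** *Fix one of these algorithms. Let $\Phi\ge0$ be any function of the step sizes and training losses, and let $\delta<2^{-L}$. Suppose that for all $\mu$ and $n$, with probability at least $1-\delta$, property 1 implies $\mathcal E_{\rm gen}\le(\Phi^{D/2}+C)/\sqrt n$. Then every profile is followed by loss sequences on which $\Phi\ge c(c_0,L)\,\mathsf{CL}$.*

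*If the implied bound is instead $\|\Theta^{(l)}(T)\|^2\le\Phi+C$, then $\Phi\ge(1-o(1))\mathsf{CL}$ on such sequences.*

The corollary holds because its event and the event of the theorems intersect for large $\tau$.

## 5 Proof Sketch

### 5.1 Outline

All but an $o(1)$ fraction of the examples are *main examples*. They have label $1$ and nearly the same training output $e$. The loss is therefore about $\frac12(1-e)^2$, and homogeneity makes each squared norm grow at rate about $2e(1-e)$. This is the integrand of $\mathsf{CL}$. Each main example also has a private coordinate, whose growth creates the generalization error.

The task is to steer $e$ along $1-r$, against the gradient when necessary. We do this with rare examples, called *gates*, whose outputs are $o(1)$.

### 5.2 Continuous Time Analysis

*Proof of Proposition 4.1.* The loss is nonincreasing, so $r$ is too. By Cauchy–Schwarz,

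$$\|\Theta(t')-\Theta(t)\|^2\le(t'-t)\big(\mathcal L_n(\Theta(t))-\mathcal L_n(\Theta(t'))\big).$$

The interval $[0,\epsilon\tau]$ contributes a distance $O(\sqrt{\epsilon\tau})$. Sum the distances over a fixed partition of $[\epsilon\tau,\tau]$, divide by $\sqrt\tau$, and let $\tau\to\infty$. Then refine the partition and let $\epsilon\to0$. ∎

### 5.3 Discrete Time Analysis

A discrete step can overshoot a ReLU kink and raise the loss by an amount proportional to the step size. One coordinate does this repeatedly and acts as a very fast, very weak clock.

That clock drives a counter of $Q$ coordinates, one of which moves at each tick. Their sum is a slower clock of larger amplitude, which drives another counter, and so on. Each counter multiplies the amplitude by $Q^{1-o(1)}$, and *the available force is the same at every level*. Boundedly many counters therefore bridge any polynomial gap between the step size and the scale of the loss.

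The last counter sets the common part of the main outputs. It advances when a measurement of the weight norm passes successive thresholds. This feedback removes the dependence on the initialization and the schedule. A separate ladder of input magnitudes quickly makes the weights large enough for the counters to work. The appendices give the full proof.

## 6 Comparison with Path-Length Bounds

Let $r$ be constant. Proposition 4.1 gives $\|\Theta\|^2=o(\tau)$ for GF. By [3, Theorem 1], depth-$D$ ReLU networks whose layers have Frobenius norm at most $\varrho$ have Rademacher complexity at most $(\sqrt{2D\log2}+1)\varrho^D/\sqrt n$ on the unit ball. Hence flows with bounded outputs that follow $r$ have generalization error $o(1)$ at $n\asymp\tau^D$, outside an event of probability $o(1)$.

Theorem 4.2 gives constant error for the same profile. The exponents of $n$ and $d$ do not depend on $q$. So no step size polynomially small in $n$, $d$ and $\tau$ restores the path-length bound. This is consistent with [11], because our distribution changes with the step size.

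## 7 Conclusion

For GD and SGD, the shape of the loss curve yields no better norm bound than the cumulative loss, even in the leading constant. It yields no better generalization bound of the form (1), up to constants.

The result has limits. The generalization error is matched at the critical sample size $n\asymp\mathsf{CL}^D$. The curve is prescribed up to a uniform $o(1)$ error after an initial $o(\tau)$ period, so finer oscillations are not controlled. The examples are asymptotic, have width one, and are bounded only on the support of the data. The schedule with $\alpha=1$ is not covered.

## Appendix A: Details of the Construction

### A.1 Scales

Put $\Lambda=\log\tau$, $P=e^{\Lambda^{2/3}}$, $M=e^{\Lambda^{3/4}}$ and $R=\tau^{D/2}$. Let $Q$ be the least odd integer above $\tau^{1/100}$. In the list $\Lambda,P,M,Q$, every fixed power of an entry is $o$ of the next.

Divide all parameters by $\sqrt\tau$ and multiply all inputs by $R$. Outputs are unchanged, inputs may now have norm $R$, and the step sizes become $h_t=\eta_t/\tau$. *Time* means $s=\tau_t/\tau\in[0,1]$. With $h_*=\tau^{-q-1}$,

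$$h_t=O(\tau^{-1000D})\text{ always},\qquad h_*/C_0\le h_t\le C_0M^qh_*\text{ for }s\ge1/M.$$

While all $a_l$ are positive, $f=A\sigma(w\cdot x)$ with $A=\prod_la_l$. An example is *active* if $w\cdot x>0$. The *force* on a coordinate $v$ of $w$ is $\hat{\mathbb E}[(y-f)\mathbf 1_{w\cdot x>0}\,x_v]$, where $\hat{\mathbb E}$ is the sample mean.

For a function $V$ of the parameters, write $\dot V=-\langle\nabla V,\nabla\mathcal L_n\rangle$. Thus $\dot v$ is $A$ times the force on $v$.

### A.2 The target trajectory

Let $\chi=c_0/2$, so that $R^2/(4n)\to\chi$. Define

$$S_*=2\int_0^sr(1-r),\quad A_*=S_*^{L/2},\quad m_*=\chi\int_0^sA_*r,\quad U_*=S_*-\frac{m_*^2}\chi,\quad Z_*=A_*\sqrt{U_*}.$$

We have $0\le A_*m_*\le\chi$, so $U_*'=2r(1-r-A_*m_*)\ge c_0^2$. Thus $S_*$ and $U_*$ have derivatives of order one, and so does $Z_*^{2/D}=S_*^{L/D}U_*^{1/D}$. Define

$$\Psi(Z_*(s))=1-r(s)-A_*(s)m_*(s),$$

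and extend $\Psi$ as a constant beyond $Z_*(1)$. Then $c_0/2\le\Psi\le1-c_0$, and $\Psi(Z)$ is a Lipschitz function of $Z^{2/D}$.

Set $Z_0=P^{-3D}$. For $0\le j\le Q$, put $Z_j=Z_0+j/Q$ and $\varphi_j=\Psi(Z_j)/Z_j$. With $\Delta_j=\varphi_j-\varphi_{j-1}$,

$$c_0/4\le\varphi_j\le1/Z_0,\qquad|\Delta_j|\le P^C/Q.\tag{2}$$

### A.3 The distribution

Put $F=Q^3$, $\nu=1/Q$ and $\rho_k=(M/Q)^{k+1}/F$. Let $K$ be the largest integer with $\rho_K\ge Q^{12}h_*$. Then $K=O(1)$ and $\rho_K\le Q^{13}h_*$.

Put $\delta_k=RP^{-k}$, and let $N$ be the largest integer with $\delta_N\ge P/Z_0$. Set $\pi_k=\Lambda^{k-N-1}$. Since $N=O(\Lambda^{1/3})$, we have $\pi_0=P^{-o(1)}$.

The *named coordinates* of $w$ are $b$, $z$, $g_0,\dots,g_N$, and the *bits* $v_{k,j}$ with *level* $0\le k\le K$ and $1\le j\le Q$. All others are *memory coordinates* $w_i$. Define the linear forms

$$g=g_0,\qquad\beta=b+g,\qquad\ell_k=\rho_k\beta,\qquad Y_k=\sum_j(-1)^{j+1}v_{k,j},$$

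$$z_K=z,\qquad z_k=\frac{10}M\Big(\sum_jv_{k+1,j}-\frac Q2\ell_{k+1}\Big)\quad(k<K).$$

Within level $k$, the *literals* are $\lambda_j=v_{k,j}$ and $\lambda_{j+Q}=\ell_k-v_{k,j}$, indexed modulo $2Q$. The force on a literal means the force on its bit, negated for $\lambda_{j+Q}$.

We specify each input $x$ by the form $w\cdot x$.

**Ladder.** For $0\le k\le N$, include $\delta_kg_k$ with label $1$ and $-\delta_kg_k$ with label $-1$. Each has mass $\pi_k$.

**Gates.** A gate with form $\phi$, strength $\xi$ and mass $p$ is the input $\xi F\phi/p$. Drive gates have mass $Q^{-1/2}$ and all other gates have mass $Q^{-3/2}$. Every level has walls, latches, brakes and two drive gates.

| Gate | Form | Label | Strength |
|---|---|---|---|
| wall $j$, $j\in\mathbb Z/2Q$ | $-\lambda_j$ | $-1$ | 8 |
| latch $j$, $j\in\mathbb Z/2Q$ | $\nu(\lambda_{j+Q-1}-\nu\ell_k/4)-\lambda_j$ | $1$ | 2 |
| brake $j\le Q$, level $0$ | $\nu\rho_0(Z_jRg-\beta)-v_{0,j}$ | $1$ | 4 |
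| brake $j\le Q$, level $k\ge1$ | $\rho_k(Z_0Rg/2-\beta)-v_{k,j}$ | $1$ | 4 |
| drives | $Y_k+z_k$ and $-(Y_k+z_k)$ | $1$ | 1 |
| springs | $z$ and $-z$ | $1$ and $-1$ | 2 |

One more gate, the *hammer*, is the input $H(z-M\ell_K)$ with label $-1$, where $H=Q^3\rho_K/h_*\in[Q^{15},Q^{16}]$.

**Main examples.** The remaining mass, which is $1-o(1)$, has label $1$ and is uniform on the inputs $u+m_i$. Here $i$ ranges over the memory coordinates, and

$$u=\varphi_0\beta+\sum_j\Delta_jv_{0,j}/\rho_0,\qquad m_i=Rw_i/2.$$

Inspection gives the following bounds:

- Every input has $\|x\|\le R$, $|x_b|\le Q$ and $|x_z|\le Q^{16}$.
- Every bit $v$ has $|x_v|\le8FQ^{3/2}$. The same holds for $z$, except in the hammer.
- Examples outside the ladder contribute $O(M^2R/Q)=o(\pi_0R)$ to $\mathbb E|x_g|$.

## Appendix B: Proof Details of the Probabilistic Estimates

We treat GD and SGD together. Note that $T=O(\tau^{q+1})$. With probability $2^{-L}-o(1)$, all of the following hold:

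- $\Lambda^{-1}\le\sqrt\tau\,a_l(0)\le\Lambda$ for all $l$, $\|w(0)\|_\infty\le\tau^{-200D}$, and $\|w(0)\|^2=O(1/\tau)$.
- Each gate and ladder example has empirical mass $1+o(1)$ times its true mass. The sampled main examples have distinct indices.
- The hammer occurs in at least one of any $Q^2$ consecutive batches. Whenever it occurs, its share of the batch is at least $Q^{-2}$.

The last claim is trivial for batch sizes up to $Q^2$ and follows from Chernoff's bound for larger ones.

Let $S$ be the squared norm of the named and sampled memory coordinates. Let $U$ be that of the named coordinates alone. Put $f_k=\delta_kAg_k$ and $G=\hat{\mathbb E}[(y-f)f]\le1/4$. Homogeneity gives

$$\dot S=2G,\qquad\dot a_l=G/a_l,\qquad\dot A=AG\sum_la_l^{-2}.$$

A quantity is *negligible* if it is $O(\tau^{-100D})$.

**Lemma B.1.** *With probability $1-o(1)$, on every interval of steps, the change of $V$ is $\sum h_t\dot V+O(\tau^{-200D})$. This holds for each named or sampled coordinate and for $V=S,U,a_l^2,f_k$. Moreover, the $a_l$ stay positive, and*

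$$S\le s/2+\text{negligible},\quad a_l^2=a_l(0)^2+S+\text{negligible}\ge S,\quad A(0)/2\le A\le1.\tag{3}$$

*Proof.* Stop when a layer has norm above one or some $a_l$ changes sign. Until then, the batch gradients and the first two derivatives of $V$ are $O(\tau^{2D})$. Since $\sum h_t^2=O(\tau^{-1000D})$, Taylor's theorem, Azuma's inequality and a union bound give the first claim. It implies (3), so the stop never occurs. ∎

In this bounded region, a step is a local diffeomorphism on each open activation cell. Preimages of null sets are therefore null, and almost surely no training pre-activation is ever exactly zero.

**Lemma B.2.** *With probability $1-o(1)$, the following holds while all training outputs are at most $2$. On every interval, the change of each bit is*

$$\sum h_tA_t\big(\text{force}+O(F/M)\big)+O(FQ^5\bar h),$$

*where $\bar h$ is the largest step size from the start of the interval onward. The same holds for the increments of $z$ with the hammer's contribution omitted.*

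*Proof.* The martingale increments are $O(h_tA_tFQ^2)$. Apply Hoeffding's lemma with parameter $c/(MFQ^4\bar h)$, followed by the maximal inequality for the exponential supermartingale. Except with probability $2e^{-\Lambda^2}$, all partial sums from a given starting step have absolute value at most

$$(F/M)\sum h_tA_t+C\Lambda^2MFQ^4\bar h.$$

Take a union bound over coordinates and starting steps. ∎

Put $\varepsilon_k=\rho_kQ^{-3}$. The additive error in Lemma B.2 is always negligible, and it is $O(\varepsilon_K)$ from time $1/M$ on.

The rest of the argument is deterministic. We often use the following *barrier argument*. If a quantity has nonpositive drift throughout a band above some level, it cannot rise from that level by more than a constant times the additive error. This follows by applying the relevant lemma from the last step at which the quantity was below the level.

## Appendix C: Proof Details of the Start-up Phase

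Let $s_1=\tau^{-20D}$. On $[0,s_1]$ we have $\sqrt S=O(R^2s_1)$. Hence all outputs are $O(\tau^{-18D})$, $A=(1+o(1))A(0)$, and $\dot g=(1+o(1))\pi_0RA$.

Put $\gamma=g(s_1)$ and $\omega=\tau^{-1/2}\gamma$. Then $\tau^{-21D}\le\omega\le\tau^{-19D}$. Since $Q^{16}=o(\tau^{-1/2}\pi_0R)$, at time $s_1$ the quantities $b$, $z$, all bits and all $m_i$ have absolute value at most $\omega$.

Let $Z=A\beta$, and let $s_2$ be the first time at which $Z\ge Z_0/32$. Consider these conditions, which hold at $s_1$:

- **(H1)** Gate outputs are at most $Q^{-1/4}$, ladder outputs at most $2$, and main training outputs at most $1-c_0/4$.
- **(H2)** $\beta\ge\gamma/4$ and $c_0/10\le u/\beta\le2/Z_0$.
- **(H3)** From time $s_2$ on, $Z\ge Z_0/40$ and $Au\ge c_0/100$.

Appendices C and D work up to the first step at which one of them fails. Appendix E shows that there is no such step.

**Main examples.** By (H1), each sampled $m_i$ has nonnegative drift, so $m_i\ge-2\omega$. By (H2), all main examples are then active, and

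$$\dot m_i=\frac{R^2}{4n}A\big(1-A(u+m_i)\big).\tag{4}$$

Differences between the sampled $m_i$ contract, so they stay $O(\omega)$. Let $m$ be their mean and put $e=A(u+m)$. Then $m\le\chi s+o(1)$ and $|m|\le\sqrt S$.

**Forces on a bit.** By (H1), an active wall raises its literal with force $(8+o(1))F$. An active latch lowers its literal with force $(2+o(1))F$. An active brake lowers its bit with force $(4+o(1))F$. Since $Q$ is odd, the drives exert on every literal $\lambda_j$ the force

$$(1+o(1))F\,(-1)^{j+1}\operatorname{sign}(Y_k+z_k).$$

All other forces on a bit are $o(F)$. Neighboring latches give $O(\nu F)$, the drives of level $k-1$ give $O(F/M)$, and the main examples give $O(FP^C/M)$ by (2).

In particular, a wall overcomes a brake, latch and drive together. A brake overcomes a latch and drive, and a latch overcomes a drive. Each does so with a margin of at least $F/2$.

The force on $z$ is positive for $z<0$, because of the springs. It is negative for $z>2M\rho_K$, because of the hammer. As $M\rho_K$ is negligible, $|z|\le2\omega$ throughout.

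**Lemma C.1 (Ladder).** *We have $-o(1)\le f_k\le1+o(1)$ and $g\ge\gamma/2$. Once $f_k$ reaches $1/2$, it stays above $1/3$. From time $2P/\tau$ on, $f_0=1+o(1)$. From time $P^{-3}$ on, $A\ge c(Z_0/P^2)^{L/D}$.*

*Proof.* For either sign of $g_k$,

$$\dot g_k=\pi_k\delta_kA(1-f_k+o(1)).\tag{5}$$

Suppose that $f_k\ge1/3$, and put $X=\delta_kA\sqrt S\ge1/3$. Write $G=\hat\pi_kf_k(1-f_k)+G'$, where $\hat\pi_k$ is the empirical mass of the active example.

Ladder indices below $k$ contribute $O(\pi_k/\Lambda)$ to $G'$, and those above $k$ contribute $O(X/P)$. The main examples contribute at most $e\le CA\sqrt S/Z_0\le CX/P$. The gates contribute $O(Q^{-1/4})$. Thus $|G'|=o(\pi_k)X$.

By (3), $\sum_la_l^{-2}\le L/S=L\delta_k^2A^2/X^2$. Therefore

$$\dot f_k=\pi_k\delta_k^2A^2\big[(1-f_k)(1+\vartheta)+o(1)\big]\quad\text{for some }\vartheta\ge0.\tag{6}$$

Equations (5) and (6) and the barrier argument prove the first two sentences of the lemma.

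If $A\ge A_-$ from some time on, (5) brings $f_k$ to $1/2$ within a further time $C/(\pi_k\delta_k^2A_-^2)$. For $k=0$, take $A_-=A(0)/2$. This time is $P^{o(1)}/\tau$, and (6) then gives the claim about $f_0$.

For $k\ge1$, the inequalities $f_{k-1}\ge1/3$ and $A\ge S^{L/2}$ give $A\ge(3\delta_{k-1})^{-L/D}$. The time needed for index $k$ is thus at most $P^{2+o(1)}\delta_k^{-2/D}\le P^{-4+o(1)}$. Sum over $k$ and use $\delta_N\le P^2/Z_0$. ∎

Put $\hat Z=\beta/(Rg)=Z/f_0$. A brake is active exactly when its bit is below its *width*, which equals

$$\nu\ell_0\Big(\frac{Z_j}{\hat Z}-1\Big)\quad(k=0),\qquad\ell_k\Big(\frac{Z_0}{2\hat Z}-1\Big)\quad(k\ge1).\tag{7}$$

**Lemma C.2 (Start-up).** *On $[s_1,s_2]$, all bits are $O(\omega)$, $\beta\ge\gamma/3$ and $u/\beta=\varphi_0+o(1)$. Also $P^{-C}\le s_2\le1/P$. At time $s_2$, the bits of level $k$ are $O(\varepsilon_k)$.*

*Proof.* Until $f_0$ reaches $1/2$, we have $|\dot b|\le3QA\ll\dot g$. So $b\le g$ and $\hat Z\le2/R$. Afterwards $\hat Z\le3Z\le Z_0/10$.

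By (7), the widths exceed $\ell_k$ for $k\ge1$. A positive bit at these levels is therefore pushed down by its brake or by a wall. At level $0$ the widths exceed $\nu\ell_0\gg\omega$. Negative bits are pushed up by walls. The barrier argument keeps all bits $O(\omega)$, which gives the claim about $u/\beta$.

The level-$0$ walls and latches with indices $Q+1,\dots,2Q$ are consequently inactive. All remaining gates exert a total force $O(M^2/Q)$ on $b$. The main examples exert at least $c\varphi_0$. Hence $\dot b\ge cA/Z_0$, which gives $\beta\ge\gamma/3$. Lemma C.1 then gives

$$s_2\le P^{-3}+CZ_0^2(P^2/Z_0)^{2L/D}\le1/P.$$

Since $Z\le\sqrt{2S}$, (3) gives $s_2\ge cZ_0^2$.

Finally, $\sum h_tA_t\gg\omega$ between times $1/M$ and $s_2$. During that period every bit is pushed toward zero with force at least $F/2$. Lemma B.2 gives the last claim. ∎

## Appendix D: Proof Details of the Counters

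Throughout this appendix, $s\ge s_2$.

**Lemma D.1 (Slow variation).** *We have $P^{-C}\le A,\beta\le1$ and $c\le\dot U,\dot S\le C$. Moreover,*

$$\dot U=2(1-e)Au+o(1),\qquad\hat Z=(1+o(1))Z=(1+o(1))S^{L/2}\sqrt U.\tag{8}$$

*Consequently $Z$ and $\hat Z$ are nondecreasing up to a factor $1+o(1)$. They change by a factor $1+o(1)$ in time $1/M$, and they are at most $1/2+o(1)$.*

*Proof.* The lower bounds on $A$ and $\beta$ follow from (H3) and (3). Examples other than the main ones have total mass $o(1)$ and bounded outputs. Homogeneity therefore gives the formula for $\dot U$, as well as $\dot S=2e(1-e)+o(1)$. Conditions (H1) and (H3) bound both derivatives.

The bound on wall outputs gives $|v_{k,j}|\le2\rho_0$. Also $|g_k|\le2/(\delta_kA)\le80\beta/P$. Hence $U=(1+o(1))\beta^2$, and so $\beta\le1$. Equation (3) gives $A=(1+o(1))S^{L/2}$, and Lemma C.1 gives $f_0=1+o(1)$. This proves (8). The consequences follow from $P^{-C}\le U\le S\le1/2+o(1)$. ∎

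On any interval, $b$ changes by at most $3Q\sum h_tA_t$, while $0<g\le P^C/R$. Lemma B.2 therefore shows, for every constant $\zeta\in[0,1]$, that

$$\text{change of }(\lambda_j-\zeta\ell_k)=\sum h_tA_t\big(\text{force on }\lambda_j+o(F)\big)+O(\varepsilon_k).\tag{9}$$

Note that $\varepsilon_k\ll\nu^2\ell_k$. The walls keep every literal above $-O(\varepsilon_k)$.

Level $0$ *starts* at $s_2$. The other levels start when $\hat Z$ first reaches $0.4Z_0$. Until then their brakes have width at least $\ell_k/4$ and keep their bits $O(\varepsilon_k)$. After a level starts, its brakes have width at most $\ell_k/2$, by (7) and Lemma D.1.

A level starts in *stage* $1$. Stage $j$ ends, and stage $j+1$ begins, when $\lambda_{j+Q}$ first falls below $\nu\ell_k/2$. Put $\theta_k=\rho_k/F$.

**Lemma D.2 (Stages).** *The following hold in stage $j$ of level $k$.*

1. *$\lambda_i=O(\varepsilon_k)$ for $j<i<j+Q-1$. The literal $\lambda_{j+Q-1}$ is at most $0.6\nu\ell_k$, and it is $O(\varepsilon_k)$ once the stage has lasted for time $\nu P^C\theta_k$.*
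2. *A completed stage lasts at least $P^{-C}\theta_k$. Also $|Y_k|\le2\ell_k$.*
3. *Suppose that, for time $\sqrt M\theta_k$, we have $(-1)^{j+1}z_k\ge3\ell_k$ and the brake on the bit of $\lambda_j$ is inactive. Then the stage ends within that time.*

*Proof.* We use induction on the stages. By the definition of a stage, latch $j+1$ is active whenever $\lambda_{j+1}<\nu^2\ell_k/4$. While claim 1 holds, latch $i$ with $j+2\le i\le j+Q-1$ is active whenever $\lambda_i<0.9\nu\ell_k$.

If $0<\lambda_i<\nu\ell_k$, then wall $i$ and latch $i+Q$ are inactive. No brake raises $\lambda_i$, because the widths are at most $\ell_k/2$. So each of these $Q-1$ literals feels a force at most $-F/2$ when it is positive and within the range of its latch.

Equation (9) with $\zeta=\nu/2$ keeps $\lambda_{j+Q-1}$ below $0.6\nu\ell_k$. With $\zeta=0$, it brings that literal to $O(\varepsilon_k)$ in the stated time and keeps the others there. The constants do not accumulate, since the barrier argument applies over the whole period during which a literal is held.

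To end the stage, $\lambda_j$ must travel from $O(\varepsilon_k)$ to $(1-\nu/2)\ell_k$ under a force of at most $20F$. This takes time at least $P^{-C}\theta_k\gg\nu P^C\theta_k$. Hence $\lambda_{j+Q-1}$ settles first, and claim 1 holds at the start of the next stage.

Up to a total error $o(\ell_k)$, the bits form a block of zeros and a block of values $\ell_k$, with one free bit between them. Their alternating sum thus satisfies $|Y_k|\le2\ell_k$.

For claim 3, latch $j$ is inactive once $\lambda_{j+Q-1}$ has settled, because its form is then at most $-\nu^2\ell_k/4+O(\varepsilon_k)$. The drive now raises $\lambda_j$ with net force at least $F/2$. By (9), the stage ends within time $P^C\theta_k\ll\sqrt M\theta_k$. ∎

Say that $z_k$ *ticks* on an interval if the interval contains two subintervals of length $\sqrt M\theta_k$, with $z_k\ge3\ell_k$ on one and $z_k\le-3\ell_k$ on the other.

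**Lemma D.3 (The fastest clock).** *After time $s_2+1/M$, $z$ ticks on every interval of length $\Pi_K=Q^4\theta_K$.*

*Proof.* A *kick* is a step at which the hammer is active and in the batch. By the bounds on the step sizes and batch shares, a kick lowers $z$ by an amount between $QP^{-C}\rho_K\ge10M\rho_K$ and $M^{q+1}Q^3\rho_K$.

Between kicks, the springs and drives raise $z$ with force in $[F/2,4F]$, and Lemma B.2 applies. In $Q^2$ steps, $z$ rises by $o(\rho_K)$. It cannot stay above $M\rho_K$ for $Q^2$ steps without a kick. Since $|z(s_2)|\le2\omega$, within time $P^C\omega\ll1/M$ it enters a regime of repeated kicks with $z\le2M\rho_K$.

Each such kick sends $z$ below $-M\rho_K$, so $z\le-3\rho_K$ for the following time $\sqrt M\theta_K$. The next kick requires $z>M\ell_K\ge MP^{-C}\rho_K$, so $z\ge3\rho_K$ for time $\sqrt M\theta_K$ before it. Successive kicks are at most $M^{q+2}Q^3\theta_K\ll\Pi_K$ apart. ∎

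Let $s_3$ be the first time at which $\hat Z\ge0.6Z_0$. By Lemma D.1, $s_3\ge s_2+1/M$, and all brakes at levels $k\ge1$ are inactive after $s_3$.

**Lemma D.4 (All clocks).** *After $s_3$, $z_k$ ticks on every interval of length $\Pi_k=(5Q)^{K-k}\Pi_K$. Moreover, $Q\Pi_0=o(1/M)$.*

*Proof.* Assume the claim for some $k\ge1$. By Lemma D.2, level $k$ completes a stage in every interval of length $\Pi_k$. It therefore runs through two full cycles of $2Q$ stages in time $5Q\Pi_k$.

Since $Q\ell_k=M\ell_{k-1}$, we have $z_{k-1}=10\ell_{k-1}(\bar v-1/2)$, where $\bar v=\sum_jv_{k,j}/(Q\ell_k)$. Over a cycle, $\bar v$ rises from $0$ to $1$ and falls back, by about $1/Q$ per stage. It is at least $0.8$ during $Q/3$ consecutive stages and at most $0.2$ during another $Q/3$. Each of these periods lasts at least

$$\tfrac Q3P^{-C}\theta_k=\tfrac M3P^{-C}\theta_{k-1}\ge\sqrt M\theta_{k-1}.$$

This proves the claim for $k-1$. Finally, $\Pi_0=5^KM^{K+1}Q^{-3}$. ∎

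**Lemma D.5 (Feedback).** *If level $0$ is in stage $j$, then $j\le Q$, $u/\beta=\varphi_j+o(1)$, and*

$$Au=\min\{1,Z/Z_0\}\,\Psi(Z)+o(1).\tag{10}$$

*Proof.* As long as $\hat Z\le(1-1/M)Z_i$, brake $i$ has width at least $\nu\ell_0/M\gg\varepsilon_0$. It holds its bit near zero, so stage $i$ cannot end. Since $Z_Q>1$, stage $Q$ never ends. By Lemma D.1, the current stage satisfies $Z_j\le(1+o(1))\max\{Z,Z_0\}$.

Conversely, suppose that $Z_j\le(1-\epsilon)Z$ for a fixed $\epsilon>0$. During the preceding time $1/M$, we had $\hat Z\ge(1+\epsilon/2)Z_j$. That interval lies after $s_3$, and brakes $1,\dots,j$ were inactive on it. By Lemmas D.2 and D.4, stage $j$ would have ended within time $j\Pi_0$, a contradiction.

Thus $Z_j=(1+o(1))\max\{Z,Z_0\}$. Lemma D.2 and (2) give $u/\beta=\varphi_j+O(P^C/Q)$. Multiplying by $Z$ proves (10). ∎

## Appendix E: Proof Details of GD and SGD

**The conditions never fail.** Lemmas C.2, D.1 and D.5 give (H2) with room to spare. For (H3), they give $Z\ge(1-o(1))Z_0/32$ and $Au\ge c_0/64-o(1)$.

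For (H1), ladder outputs are at most $1+o(1)$. Main training outputs are at most $\max\Psi+\chi+o(1)\le1-c_0/2+o(1)$.

It remains to bound the gates. For each wall, latch and brake, $A$ times the form is at most $C\rho_1$. This uses the bounds on the literals, together with $ARg=f_0\le2$ and $\nu\rho_0\le\rho_1$. Their outputs are therefore $O(F\rho_1Q^{3/2})=O(M^2Q^{-1/2})$. The drive forms are $O(\rho_0)$, so their outputs are $O(MQ^{-1/2})$. The springs and hammer have outputs $O(H\omega)$. All of these are $o(Q^{-1/4})$.

Hence (H1)–(H3) hold up to time $1$. An unsampled main example has output $Au+o(1)$, so property 1 of the theorems follows.

**The loss curve.** At time $2/P$, we have $U\ge c/P\gg Z_0^{2/D}$ and $U,m=o(1)$. From then on $Z\ge Z_0$. Also $S=U+m^2/\chi+o(1)$.

The drifts of $U$ and $m$ are bounded, so every sequence of runs with $\tau\to\infty$ has a subsequence along which $(U,m)$ converges uniformly. By (4), (8) and (10), the limit solves

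$$U'=2(1-e)\Psi(Z),\qquad m'=\chi A(1-e),\qquad U(0)=m(0)=0,$$

where $A=(U+m^2/\chi)^{L/2}$, $Z=A\sqrt U$ and $e=\Psi(Z)+Am$. It lies in the convex region $cs\le U\le1$, $0\le m\le s$. By construction, $(U_*,m_*)$ is a solution in this region.

In this region $(U+m^2/\chi)/U$ is bounded. Hence $Z^{2/D}$, and with it $\Psi(Z)$, is Lipschitz in $(U,m)$. The Lipschitz constant of $A$ is $O(s^{-1/2})$, which is integrable. Grönwall's inequality gives uniqueness.

Consequently $e\to1-r$ and $S\to S_*$ uniformly on $[2/P,1]$. Since $\mathcal L_n=\frac12(1-e)^2+o(1)$, property 2 follows.

**The norms.** Undo the rescaling. By (3), each squared layer norm is $\tau(S_*(1)+o(1))$. Properties 1 and 2 give the same expression for $\mathsf{CL}(T)$. This proves property 3.

**The generalization error.** With probability $1-o(1)$, a fresh example is an unsampled main example. Its final output is $1-r(1)-A_*(1)m_*(1)+o(1)$. Hence

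$$\mathcal E_{\rm gen}\ge r(1)A_*(1)m_*(1)-o(1).$$

Since $S_*(s)\ge c_0s$, we have $A_*(1)\ge c_0^{L/2}$ and $m_*(1)\ge\chi c_0^{1+L/2}/D$. So $\mathcal E_{\rm gen}\ge c_0^{L+3}/(2D)-o(1)\ge c_1$. Finally, $\mathsf{CL}(T)\le\tau/2$ and $n\ge\tau^D$, so $\mathsf{CL}(T)^{D/2}/\sqrt n\le1$. This proves property 4, and with it Theorems 4.2 and 4.3. ∎
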